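# Spectral Bounds on the Strength of k×k Perspective Reformulations of Nonseparable Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k\times k$ Perspective Reformulation splits the Hessian $Q$ of a convex quadratic program with indicator variables into positive semidefinite $k\times k$ blocks and a positive semidefinite remainder, and convexifies each block. We bound the largest ratio between the convex envelope of the quadratic and the best such relaxation in terms of the eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $Q$, with no further dependence on $n$.

For free continuous variables the ratio is at most $37k^3\lambda_n/\lambda_k$, and for $k<n$ every spectrum is realized by a matrix whose ratio is at least $\lambda_n/(4k^3\lambda_k)$. For $m\le n/2$, let $\kappa_m$ be the sum of the $m$ largest eigenvalues divided by the sum of the $m$ smallest. Again for free variables, blocks of size polynomial in $m$ and $1/\varepsilon$ give a ratio of at most $(1+\varepsilon)\kappa_m$, whereas blocks smaller than a fixed fraction of $m$ cannot guarantee less than $\kappa_m/8$. For semicontinuous variables with arbitrary bounds and $Q\succ0$, the upper bound $(1+\varepsilon)\kappa_m$ holds with a block size that is also polynomial in $\lambda_{m+1}/\lambda_1$. Some dependence on this quantity is necessary.

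**Keywords:** *Mixed-Integer Quadratic Programming, Perspective Reformulation, Matrix Decomposition, Convex Envelope, Condition Number.*

## 1 Introduction

We consider Mixed-Integer Quadratic Programs of the form

$$\min\{\,x^TQx+q^Tx+d^Ty\ :\ (x,y)\in\mathcal X\cap Z\,\},\tag{1}$$

where $Q\neq0$ is an $n\times n$ positive semidefinite (PSD) matrix, $\mathcal X$ is a polyhedron, and

$$Z=Z_1\times\dots\times Z_n,\qquad Z_i=\{(0,0)\}\cup(\mathcal P_i\times\{1\}).$$

Each $\mathcal P_i$ is a nonempty closed interval. Compact intervals give *semicontinuous* variables. If every $\mathcal P_i=\mathbb R$, as in sparse regression, we call the variables *free*.

For $M\succeq0$, let $f_M$ be the closed convex envelope of the function that equals $x^TMx$ on $Z$ and $+\infty$ elsewhere. Ideally one would replace $x^TQx$ by $f_Q$, but $f_Q$ is intractable in general. Frangioni, Gentile and Hungerford [12] proposed to convexify small pieces of $Q$ instead. Call a PSD matrix with at most $k$ nonzero rows a *$k$-block*. With the best decomposition, their $k\times k$ Perspective Reformulation (PR) replaces $x^TQx$ by

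$$g_k^Q(x,y)=\sup\Big\{x^T\Phi x+\sum_j f_{M_j}(x,y)\ :\ Q=\Phi+\sum_jM_j,\ \ \Phi\succeq0,\ \ M_j\text{ a }k\text{-block}\Big\}.$$

They formulate the resulting bound as a semidefinite program of size $n^{O(k)}$. The case $k=1$ is the best diagonal PR, and $k=n$ is exact. In their experiments, going from $k=1$ to $k=2$ sometimes gains almost nothing and sometimes closes most of the gap. They leave open when the larger blocks pay off.

In this paper we give a worst-case answer in terms of the spectrum. Let

$$R_k(Q)=\inf\{\,R\ :\ f_Q\le R\,g_k^Q\ \text{ on conv}\,Z\,\}.$$

This ratio does not depend on $q$, $d$ or $\mathcal X$. If the linear part of the objective is nonnegative on $\mathcal X\cap\text{conv}\,Z$, as in variance minimization, the $k\times k$ bound for (1) is within a factor $R_k(Q)$ of the bound given by $f_Q$.

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $Q$ and $\Lambda_m$ the mean of the $m$ largest. Put

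$$\kappa_m=\frac{\lambda_{n-m+1}+\dots+\lambda_n}{\lambda_1+\dots+\lambda_m}\ \ge\ \frac{\Lambda_m}{\lambda_{m+1}}\qquad(1\le m\le n/2).$$

Our results are the following, where $0<\varepsilon\le1$.

1. For free variables, $R_k(Q)\le37k^3\lambda_n/\lambda_k$ (Theorem 4.1). For $k<n$ and every spectrum, this is best possible up to a factor $O(k^6)$ (Theorem 6.1). Thus the diagonal PR is governed by $\lambda_1$, the $2\times2$ PR by $\lambda_2$, and so on.
2. For free variables, $R_k(Q)\le(1+\varepsilon)\Lambda_m/\lambda_{m+1}$ once $k\ge Cm^{18}/\varepsilon^{14}$, even if $Q$ is singular (Theorem 5.2). Every spectrum is realized by a matrix with $R_k(Q)\ge\kappa_m/8$ for $k\le m/C$ (Theorem 6.1). So the numbers $\kappa_m$ describe the worst case up to a constant factor and a polynomial change of level.
3. For arbitrary intervals and $Q\succ0$, the upper bound in item 2 holds once $k\ge Cm^7(\lambda_{m+1}/(\varepsilon\lambda_1))^4$ (Theorem 5.1). The dependence on $\lambda_1$ cannot be removed (Proposition 6.1).

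The paper is organized as follows. Section 2 reviews related work and Section 3 collects basic properties. Section 4 treats fixed $k$, and Section 5 treats large blocks. Section 6 gives the lower bounds. Section 7 draws consequences and conclusions. Two technical proofs are in Appendix A.

We write $y(S)=\sum_{i\in S}y_i$, $|L|$ for the entrywise absolute value of a matrix, $L[S,T]$ for a submatrix, and $\|\cdot\|$ for the Euclidean or spectral norm. We set $0/0=0$ and $a/0=\infty$ for $a>0$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. Random objects take finitely many values, except for one random matrix in Section 6.

## 2 Related work on perspective relaxations

Perspective cuts for nonseparable objectives go back to [11], and the best diagonal was computed in [21]. The matrices that are sums of $k$-blocks are those of factor width at most $k$ [6]. Convex hulls of bivariate and rank-one quadratics lead to the relaxations in [2, 15].

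The envelope $f_Q$ has a general description through a polytope with exponentially many vertices [20]. More explicit results are known for M-matrices [1, 17]. Decision diagrams give compact exact formulations for low-rank and tree-structured matrices, and approximate ones for structured sparse matrices [8]. See [5, 10] for other guarantees under structural assumptions. All of these use formulations or algorithms tailored to the structure. We know of no earlier bound on $R_k$ for general $Q$ that improves with $k$ and is independent of $n$.

The closest results concern a different hierarchy. For 0–1 programs with PSD objective, Guruswami and Sinop [14] obtain the ratio $(1+\varepsilon)/\min\{1,\lambda_r\}$, with $\lambda_r$ taken after normalizing the diagonal, from $O(r/\varepsilon^2)$ levels of the Lasserre hierarchy. See also [4]. Their rounding conditions on a set of variables, which requires local distributions that agree on overlaps. The $k\times k$ PR imposes no such agreement and has continuous variables, so we decompose valid inequalities instead of rounding. Their level is smaller than ours and their ratio does not involve the largest eigenvalues. Theorem 6.1 shows that ours must.

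Several tools are borrowed. We use Maurey's empirical method [18], sensitivity sampling [16], sampling with exact balance constraints [9], and the shifting technique [3]. Cholesky factors ordered by the values of $y$ appear in [17]. Lemma 4.1 is an analogue, without time invariance, of the Boyd–Doyle bound on the $\ell_1$ norm of an impulse response [7].

## 3 Cuts and decompositions

### 3.1 Basic properties

**Definition 3.1** *A* cut *for $M\succeq0$ is an affine function $\alpha$ with $\alpha(x,y)\le x^TMx$ on $Z$.*

The envelope $f_M$ is the supremum of the cuts for $M$.

**Observation 3.1** *The following hold on* $\text{conv}\,Z$.

- (a) *$f_M$ and $g_k^M$ are convex in $(x,y)$. They are monotone, positively homogeneous and superadditive in $M$. In particular $\mathbb E\,g_k^M\le g_k^{\mathbb EM}$ for random $M\succeq0$.*
- (b) *$f_M(x,y)\le\mathbb E\,X^TMX$ for every random $(X,Y)\in Z$ with mean $(x,y)$.*
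- (c) *$f_{\ell\ell^T}(x,y)\ge(\ell^Tx)^2/y(\mathrm{supp}\,\ell)$.*
- (d) *If $\lambda M\preceq Q\preceq\Lambda M$ with $\lambda>0$, then $R_k(Q)\le(\Lambda/\lambda)R_k(M)$.*

**Proof:** Parts (a) and (b) follow from the definitions, and (d) follows from (a). For (c), which is the rank-one inequality of [2], maximize the cuts $2t\,\ell^Tx-t^2y(\mathrm{supp}\,\ell)$ over $t$. □

Rescaling the variables, together with their intervals, does not change $R_k$. All our upper bounds may therefore be applied to $DQD$ for any diagonal $D\succ0$.

### 3.2 Free variables

Here let the variables be free. Write a cut as

$$\alpha=2b^Tx-\chi(y),\qquad\chi(y)=c_0+c^Ty,$$

and call $\chi$ its *charge*. We use three reductions.

First, $c_0\ge0$, and we may assume $c>0$. If $c_i<0$, setting $y_i=1$ inside $\alpha$ gives a stronger cut. A slight increase of $c$ then affects the supremum of the cuts arbitrarily little.

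Second, substituting $tx$ for $x$ shows that, for $t>0$,

$$2b^Tx-\chi(y)\text{ is a cut for }M\quad\Longrightarrow\quad2b^Tx-\chi(y)/t\text{ is a cut for }tM.\tag{2}$$

Third, it suffices to prove $f_M\le R\,g_k^M$ at points $(\bar x,\bar y)$ with $\bar y>0$. The other points are limits along segments, $f_M$ is lower semicontinuous, and $g_k^M$ is convex and finite on $\text{conv}\,Z$.

Given such a point, order the indices so that $\bar y_1\ge\dots\ge\bar y_n$. Write $M=L^TL$, where $L$ is upper triangular and each row is either zero or has a positive diagonal entry. Let $E=\{1,\dots,j\}$ and let $H$ be its complement. Then $M[E,H]=L[E,E]^TL[E,H]$, and the nonzero rows of $L[E,E]$ are independent. Hence

$$\mathrm{rank}\,L[E,H]=\mathrm{rank}\,M[E,H]\le\mathrm{rank}(M-I).\tag{3}$$

For a cut $\alpha$, the vector $b$ lies in the range of $M$. So $b=L^T\varphi$, with $\varphi_i=0$ on the zero rows of $L$, and

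$$x^TMx-2b^Tx=\sum_i\big[(Lx)_i^2-2\varphi_i(Lx)_i\big].\tag{4}$$

Whatever $x_H$ is, we can choose $x_E$ so that $(Lx)_i=\varphi_i$ for all $i\in E$. Doing so with $x_H=y_H=0$ gives

$$\varphi_1^2+\dots+\varphi_j^2\le c_0+c_1+\dots+c_j.\tag{5}$$

Summation by parts yields $\sum_j\varphi_j^2\bar y_j\le\chi(\bar y)$. Thus $\alpha(\bar x,\bar y)\le\sum_j[2\varphi_j(L\bar x)_j-\varphi_j^2\bar y_j]$, and so

$$f_M(\bar x,\bar y)\le\sum_j(L\bar x)_j^2/\bar y_j.\tag{6}$$

### 3.3 Truncating the spectrum

**Definition 3.2** *$\mathcal C_m$ is the set of matrices $I-AA^T+WW^T$, of any order, where $A$ and $W$ have $m$ columns, $A^TW=0$, $\|A\|\le1$ and $\|W\|_F^2\le m$.*

If $\Pi$ is the orthogonal projection onto the range of $A$, such a matrix $M$ satisfies

$$\|(I-\Pi)x\|^2\le x^TMx.\tag{7}$$

**Lemma 3.1** *If $m\le n/2$ and $\lambda_{m+1}>0$, there is $M\in\mathcal C_m$ with $\lambda_{m+1}M\preceq Q\preceq\Lambda_mM$ and smallest eigenvalue $\lambda_1/\lambda_{m+1}$.*

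**Proof:** Keep the eigenvectors of $Q$. Replace an eigenvalue $\mu$ by $\mu/\lambda_{m+1}$ if $\mu<\lambda_{m+1}$, by $\mu/\Lambda_m$ if $\mu>\Lambda_m$, and by $1$ otherwise. Each of the first two cases occurs at most $m$ times, and $\sum_{\mu>\Lambda_m}(\mu/\Lambda_m-1)\le m$. □

## 4 Blocks of fixed size

We show that the terms of (6) can be replaced by sparse ones. The following estimate makes the loss independent of $n$. It is proved in Appendix A.

**Lemma 4.1** *Let $L$ be upper triangular, with $\mathrm{rank}\,L[\{1,\dots,j\},\{j+1,\dots,n\}]\le r$ for all $j$. Then $\|\,|L|\,\|\le6(r+1)\|L\|$.*

**Observation 4.1** *Let $p>0$ be a probability vector on a finite set $G$, and let $v_i\in\mathbb R^d$ for $i\in G$. There is a random $\omega\in\mathbb R^G_+$ with $\mathbb E\,\omega=\mathbf 1$ that always has at most $d+1$ nonzeros and satisfies $\sum\omega_ip_i=1$ and $\sum\omega_iv_i=\sum v_i$.*

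**Proof:** These $d+1$ equations and $\omega\ge0$ define a polytope that contains $\mathbf 1$. Write $\mathbf 1$ as a convex combination of its vertices. □

**Lemma 4.2** *Let $L$ have rows $L_j^T$, let $A$ have $m\ge0$ columns, and let $\Pi$ project onto the range of $A$. There are random vectors $\ell^j$ with mean $L_j$, each supported on at most $m+1$ elements of $\mathrm{supp}\,L_j$, such that for all $x$*

$$\sum_j\mathrm{Var}\big((\ell^j)^Tx\big)\le\|\,|L|\,\|^2\,\|(I-\Pi)x\|^2.$$

**Proof:** Let $\rho=\|\,|L|\,\|$. The Perron–Frobenius theorem, applied to each irreducible component, gives $p>0$ with $|L|^T|L|p\le\rho^2p$.

For a nonzero row $j$, apply Observation 4.1 on $\mathrm{supp}\,L_j$. Take probabilities proportional to $|L_{ji}|p_i$, and $v_i=L_{ji}a_i$, where $a_i^T$ is row $i$ of $A$. Set $\ell^j_i=\omega_iL_{ji}$.

Then $A^T\ell^j=A^TL_j$, so $(\ell^j)^T\Pi x$ is deterministic. With $e=(I-\Pi)x$, the Cauchy–Schwarz inequality gives

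$$\mathrm{Var}\big((\ell^j)^Tx\big)\le\mathbb E\Big[\Big(\sum_i\omega_i|L_{ji}|p_i\Big)\Big(\sum_i\omega_i|L_{ji}|\frac{e_i^2}{p_i}\Big)\Big]=(|L|p)_j\sum_i|L_{ji}|\frac{e_i^2}{p_i}.$$

The sum over $j$ is $\sum_ie_i^2(|L|^T|L|p)_i/p_i\le\rho^2\|e\|^2$. □

**Theorem 4.1** *If the variables are free and $1\le k\le n$, then $R_k(Q)\le37k^3\lambda_n/\lambda_k$.*

**Proof:** Assume $\lambda_k>0$, and replace each eigenvalue $\mu$ of $Q$ by $\min\{1,\mu/\lambda_k\}$. This gives $M=I-AA^T$, where $A$ has $k-1$ columns and $\lambda_kM\preceq Q\preceq\lambda_nM$. It suffices to show $R_k(M)\le37k^3$.

Fix $(\bar x,\bar y)$ and $L$ as in §3.2. Since $\|L\|\le1$, Lemma 4.1 and (3) give $\|\,|L|\,\|\le6k$. By Lemma 4.2 and (7), there are $k$-blocks $\ell^j(\ell^j)^T$ with

$$\sum_j\mathbb E\,\ell^j(\ell^j)^T\preceq(1+36k^2)M.$$

The support of $\ell^j$ lies in $\{j,\dots,n\}$, so $\bar y(\mathrm{supp}\,\ell^j)\le k\bar y_j$. Observation 3.1(c), Jensen's inequality and (6) now give

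$$37k^2g_k^M(\bar x,\bar y)\ \ge\ \sum_j\frac{\mathbb E\big((\ell^j)^T\bar x\big)^2}{k\bar y_j}\ \ge\ \sum_j\frac{(L\bar x)_j^2}{k\bar y_j}\ \ge\ \frac{f_M(\bar x,\bar y)}k.\qquad□$$

## 5 Convergence for large blocks

We now remove the factor $37k^3$ by using larger blocks. Fix $M=I-AA^T+WW^T\in\mathcal C_m$ and $0<\delta\le1$. Let $a_i^T$ and $w_i^T$ be the rows of $A$ and $W$. Call $i$ *light* if $\|w_i\|^2\le\delta$, and *heavy* otherwise. At most $m/\delta$ indices are heavy.

### 5.1 Reweighting the variables

Call $\omega\in\mathbb R^n_+$ *balanced* if $\omega_i=1$ for all heavy $i$, and weighting by $\omega$ preserves the sums $\sum a_ia_i^T$, $\sum a_iw_i^T$ and $\sum w_iw_i^T$. With $\Omega=\mathrm{diag}(\omega)$, define

$$M_\omega=\Omega-\Omega AA^T\Omega+\Omega WW^T\Omega.$$

On $\mathrm{supp}\,\omega$ this is a diagonal rescaling of a member of $\mathcal C_m$, and it vanishes elsewhere. For $\theta\in\mathbb R^m$ put $e=x-A\theta$ and $v=\sum\omega_ie_iw_i$. Expanding gives

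$$\sum_i\omega_ie_i^2+\theta^T(I-A^TA)\theta+\|v\|^2=x^TM_\omega x+\|\theta-A^T\Omega x\|^2.\tag{8}$$

The weights come from the next lemma, which is proved in Appendix A. Call a family of functions $h_\xi:G\to[-1,1]$, $\xi\in\mathbb R^{2m}$, *simple* if each condition $h_\xi(i)>t$ is a Boolean combination of $O(1)$ quadratic inequalities in $\xi$.

**Lemma 5.1** *Let $G,p,v_i,d$ be as in Observation 4.1, let $(h_\xi)$ be simple, let $w_i\in\mathbb R^m$, and let $0<\beta<1$. There is a random $\omega\in\mathbb R_+^G$ with $\mathbb E\,\omega=\mathbf 1$ such that:*

- (a) *$\omega$ always has $O(m(d+1)/\beta^2)$ nonzeros, and $\sum\omega_iv_i=\sum v_i$;*
- (b) *always $|\sum(\omega_i-1)p_ih_\xi(i)|\le\beta$ for all $\xi$;*
- (c) *$\mathbb E\|\sum(\omega_i-1)e_iw_i\|^2\le\beta^2\|e\|^2\sum\|w_i\|^2$ for all $e\in\mathbb R^G$.*

We will partition the light indices into groups and apply the lemma to each group independently. The vectors $v_i$ will include the entries of $a_ia_i^T$, $a_iw_i^T$ and $w_iw_i^T$, so $\omega$ is balanced. Take $\theta=A^Tx$ in (8) and use (c). If $m\beta^2\le\delta$, we obtain

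$$\mathbb E\,M_\omega\preceq(1+\delta)M.\tag{9}$$

Next we measure what reweighting does to a cut. Let $\alpha=\alpha_0+\sum\alpha_i(x_i,y_i)$, where each $\alpha_i$ is a linear function minus a nonnegative multiple of $x_i^2$. Put $\alpha^\omega=\alpha_0+\sum\omega_i\alpha_i$. For $\xi=(\theta,\eta)\in\mathbb R^{2m}$ write

$$z_i=a_i^T\theta,\qquad\zeta_i=w_i^T\eta,\qquad t_i=z_i-\zeta_i,$$

$$H_i(\xi)=\min_{(x_i,y_i)\in Z_i}\big[(x_i-z_i)^2+2\zeta_i(x_i-z_i)-\alpha_i(x_i,y_i)\big].$$

**Lemma 5.2** *Suppose $\alpha\le x^TMx/(1+\delta)$ on $Z$. Let $\omega$ be balanced and $(x,y)\in Z$. Set $\theta=A^T\Omega x$, and let $e,v$ be as in (8). Then for some $\eta$*

$$x^TM_\omega x-\alpha^\omega(x,y)\ \ge\ \|v-\eta\|^2+\sum_{i\text{ light}}(\omega_i-1)H_i(\theta,\eta).\tag{10}$$

**Proof:** Write $\vartheta=\theta^T(I-A^TA)\theta\ge0$. Let $\eta$ maximize the strongly concave function

$$\Psi(\eta)=\sum_{i\text{ light}}H_i(\theta,\eta)+\sum_{i\text{ heavy}}\big[e_i^2+2\zeta_ie_i-\alpha_i(x_i,y_i)\big]+\vartheta-\|\eta\|^2-\alpha_0.$$

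Each $H_i$ has at most two minimizers, one for each value of $y_i$. Its supergradients in $\eta$ are the convex combinations of the corresponding vectors $2(x_i-z_i)w_i$.

By optimality, there is therefore a random $(X,Y)\in Z$ with independent coordinates and the following properties. Its light coordinates are minimizers, its heavy coordinates equal those of $(x,y)$, and $\eta=\mathbb E\,W^T(X-A\theta)$. Hence

$$\Psi(\eta)=\mathbb E\|X-A\theta\|^2+\vartheta+\|\eta\|^2-\mathbb E\,\alpha(X,Y).$$

Only light coordinates are random. So (8), with all weights equal to $1$, gives

$$\mathbb E\,X^TMX\le(1+\delta)\,\mathbb E\|X-A\theta\|^2+\vartheta+\|\eta\|^2.$$

It follows that $\Psi(\eta)\ge0$. Finally, substitute $\|v\|^2=2\eta^Tv-\|\eta\|^2+\|v-\eta\|^2$ into (8) and bound each light term below by $\omega_iH_i$. This gives (10) with the additional term $\Psi(\eta)$ on the right. □

In the setting of Lemma 5.2 we also have

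$$\|\eta\|^2\le2\|v-\eta\|^2+2x^TM_\omega x,\qquad\|\theta\|^2\le x^T\Omega x.\tag{11}$$

**Lemma 5.3** *Let $\alpha$ be a cut for $M/(1+\delta)$ and let $(\bar x,\bar y)\in\mathrm{conv}\,Z$. Put $\pi=\sum\bar x_i^2/\bar y_i$, $\bar\alpha_i=\alpha_i(\bar x_i,\bar y_i)$, and*

$$\gamma_i=\max\Big\{0,\ \max_{Z_i}\big[\alpha_i-\bar\alpha_i-(1+\delta)x_i^2\big]\Big\}.$$

*Then $\sum_{i\text{ light}}\gamma_i\le(2m/\delta)\big(4m\pi-\alpha(\bar x,\bar y)\big)$.*

**Proof:** The *reference distribution* on $Z_i$ is $(\bar x_i/\bar y_i,1)$ with probability $\bar y_i$, and $(0,0)$ otherwise. Let $J$ be the set of light indices with $\gamma_i>0$, let $(x_i^0,y_i^0)$ attain $\gamma_i$ for $i\in J$, and put $s=\delta/(2m)$.

Draw the coordinates of $(X,Y)$ independently. For $i\in J$, use $(x_i^0,y_i^0)$ with probability $s$. In all other cases use the reference distribution. Then

$$\mathbb E\,\alpha(X,Y)=\alpha(\bar x,\bar y)+s\sum_{i\in J}\gamma_i+s(1+\delta)\|x^0\|^2,$$

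$$\mathbb E\,X^TMX\le\sum_i(1+\|w_i\|^2)\,\mathbb EX_i^2+m\|\mathbb EX\|^2\le s(1+2\delta)\|x^0\|^2+4m\pi.$$

Now use $\mathbb E\,\alpha\le\mathbb E\,X^TMX/(1+\delta)$ and $1+2\delta\le(1+\delta)^2$. □

### 5.2 Semicontinuous variables

**Theorem 5.1** *Let the intervals $\mathcal P_i$ be arbitrary, $Q\succ0$, $1\le m\le n/2$ and $0<\varepsilon\le1$. Then*

$$R_k(Q)\le(1+\varepsilon)\frac{\Lambda_m}{\lambda_{m+1}}\qquad\text{for all }\ k\ge Cm^7\Big(\frac{\lambda_{m+1}}{\varepsilon\lambda_1}\Big)^4.$$

**Proof:** By Lemma 3.1 it suffices to prove $R_k(M)\le1+\varepsilon$ for $M\in\mathcal C_m$ with $M\succeq\mu I$, where $\mu=\lambda_1/\lambda_{m+1}$.

Fix $(\bar x,\bar y)\in\text{conv}\,Z$, and a cut $\alpha$ for $M/(1+\delta)$ with $\alpha(\bar x,\bar y)\ge0$. Use the notation of Lemma 5.3. We may assume $\pi>0$, since otherwise $f_M(\bar x,\bar y)=0$.

We apply Lemma 5.2 to $\alpha-2\delta\|x\|^2$. For this function,

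$$H_i=z_i^2-2z_i\zeta_i-\bar\alpha_i+\psi_i(t_i),\qquad\psi_i(t)=\min_{Z_i}\big[(1+2\delta)x_i^2-2tx_i-\alpha_i+\bar\alpha_i\big].$$

The definition of $\gamma_i$ gives a lower bound on $\psi_i$, and averaging over the reference distribution gives an upper bound:

$$-\gamma_i-t^2/\delta\ \le\ \psi_i(t)\ \le\ 4\bar x_i^2/\bar y_i+t^2.$$

Thus $|\psi_i(t_i)|\le\sigma_i(\|\xi\|^2+\pi)$, where

$$\sigma_i=\frac{\|a_i\|^2+\|w_i\|^2}\delta+\frac{\gamma_i+4\bar x_i^2/\bar y_i}\pi+\frac1n.$$

By Lemma 5.3, the sum of $\sigma_i$ over the light indices is at most $15m^2/\delta$.

Apply Lemma 5.1 to the light indices as a single group. Take $p$ proportional to $\sigma$, take $\beta=\delta^2/(30m^2)$, and include $\bar\alpha_i$ in $v_i$. Use the family $\psi_i(t_i)/(\sigma_i(\|\xi\|^2+\pi))$, which is simple because $\psi_i$ is piecewise quadratic with $O(1)$ pieces. The resulting $\omega$ has $O(m^7/\delta^4)$ nonzeros, and

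$$\Big|\sum_{i\text{ light}}(\omega_i-1)H_i(\xi)\Big|\le\frac\delta2\big(\|\theta\|^2+\|\eta\|^2+\pi\big).$$

By (10) and (11), the affine function $\alpha^\omega-\delta\pi/2$ is a cut for $(1+\delta)M_\omega+3\delta\Omega$. This matrix is a $k$-block once $k\ge Cm^7/\delta^4$.

Take expectations and use (9). We have $I\preceq M/\mu$, and Observation 3.1(c) gives $\pi\le g_k^M(\bar x,\bar y)/\mu$. Therefore

$$\alpha(\bar x,\bar y)\le\big((1+\delta)^2+4\delta/\mu\big)\,g_k^M(\bar x,\bar y).$$

The supremum of the left side is $f_M(\bar x,\bar y)/(1+\delta)$. Choose $\delta=\varepsilon\mu/C$. □

### 5.3 Free variables

For singular $Q$ the diagonal term $3\delta\Omega$ used above is not available. We instead group the indices by the size of $\bar y_i$. Say that $i$ has *scale* $l\ge0$ if $2^{-l-1}<\bar y_i\le2^{-l}$. We first treat points with few indices on each scale, although the number of scales is unrestricted.

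**Lemma 5.4** *Let the variables be free and $M\in\mathcal C_m$. If $\bar y>0$ has at most $s$ indices on each scale, then $f_M(\bar x,\bar y)\le(1+\delta)^2g_k^M(\bar x,\bar y)$ for $k\ge Cs^2m^4/\delta^2$.*

**Proof:** Take a cut $2b^Tx-\chi(y)$ for $M$, with $L$ and $\varphi$ as in §3.2. Let $\chi_l$ be $c_0$ plus the sum of the $c_i$ on scales less than $l$. Then $\sum_{l\ge1}2^{-l}\chi_l\le2\chi(\bar y)$. Put $\tau=\lceil8s/\delta\rceil$. Some residue class $B$ of positive integers modulo $\tau$ satisfies

$$\sum_{l\in B}2^{-l}\chi_l\le2\chi(\bar y)/\tau.\tag{12}$$

Split the ordered indices into *windows*, starting a new window at each scale in $B$. Each window has at most $s\tau$ indices.

*Sparse blocks.* Let $L'$ be the part of $L$ whose row and column lie in different windows. We have $\|L\|^2\le1+m$, so (3) and Lemma 4.1 give $\|\,|L'|\,\|^2=O(m^3)$. Form $\hat L$ from $L$ by replacing each row of $L'$ with the average of $O(m^3/\delta)$ independent copies of the vector from Lemma 4.2. By (7),

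$$\mathbb E\,\hat L=L,\qquad\mathbb E\,\hat L^T\hat L\preceq(1+\delta)M.$$

For a window $J$, let $M_J=\sum_{j\in J}\hat L_j\hat L_j^T$. This is a $k$-block, because its support has size $O(s\tau m^4/\delta)$.

*Their cuts.* Suppose $J$ starts at scale $l$ and the next window starts at scale $l'$. Let $E$ and $H$ be the sets of indices before and after $J$. We claim that

$$2\sum_{j\in J}\varphi_j(\hat Lx)_j-\sum_{j\in J}c_jy_j-\chi_l\,y(J)-\chi_{l'}\,y(H)\tag{13}$$

is a cut for $M_J$, where $\chi_l\,y(J)$ is replaced by $c_0$ in the first window. Put

$$\Delta=\sum_{j\in J}\big[(\hat Lx)_j^2-2\varphi_j(\hat Lx)_j\big].$$

There are three cases.

- If $y(H)\ge1$, then $\Delta\ge-\|\varphi_J\|^2\ge-\chi_{l'}$ by (5).
- If $y(H)=y(J)=0$, then $\Delta=0$.
- Otherwise $x_H=0$, so $\hat L$ may be replaced by $L$ in $\Delta$. Also $\Delta$ does not depend on $x_E$. Set $y_E=\mathbf 1$ and choose $x_E$ with $(Lx)_E=\varphi_E$. The original cut and (4) give $\Delta-\|\varphi_E\|^2\ge-\chi_l-\sum_{j\in J}c_jy_j$.

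This proves the claim.

The indices on scales at least $l$ have total $\bar y$-value at most $s2^{1-l}$. By (12), the charges of the cuts (13) at $\bar y$ add up to at most $(1+8s/\tau)\chi(\bar y)\le(1+\delta)\chi(\bar y)$. Their linear parts in $x$ add up to $2b^Tx$ in expectation. Apply (2) with $t=1+\delta$ to each of them. □

**Theorem 5.2** *Let the variables be free, $Q\succeq0$, $1\le m\le n/2$, $\lambda_{m+1}>0$ and $0<\varepsilon\le1$. Then*

$$R_k(Q)\le(1+\varepsilon)\frac{\Lambda_m}{\lambda_{m+1}}\qquad\text{for all }\ k\ge Cm^{18}/\varepsilon^{14}.$$

**Proof:** By Lemma 3.1 it suffices to prove $R_k(M)\le1+O(\delta)$ for $M\in\mathcal C_m$ and $k\ge Cm^{18}/\delta^{14}$. Fix $(\bar x,\bar y)$ with $\bar y>0$, and a cut $\alpha=2b^Tx-\chi(y)$ for $M/(1+\delta)$ with $c>0$. We will reweight so that Lemma 5.4 applies.

Let $G_l$ be the set of light indices on scale $l$. Call the scale *rare* if $2^{-l}\le\delta^2/m$.

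*Raising the charge.* Lemma 5.3, applied at the point $(0,0)$, gives numbers $\gamma_i\ge0$ with

$$b_i^2\le(1+\delta)(c_i+\gamma_i),\qquad\sum_{i\text{ light}}\gamma_i\le2mc_0/\delta.$$

Put $\hat c_i=(1+\delta)(c_i+\gamma_i)$ for light $i$ on rare scales, and $\hat c_i=c_i$ otherwise. Then $c_0+\hat c^T\bar y\le(1+O(\delta))\chi(\bar y)$. With $\Gamma_l=\sum_{i\in G_l}\hat c_i$, it follows that

$$\sum_l2^{-l}\Gamma_l=O(\chi(\bar y)).\tag{14}$$

Consider a nonempty group $G=G_l$, and write $\Gamma=\Gamma_l$. Let $V$ be the column space of the matrix with rows $(a_i^T,w_i^T)$, $i\in G$. The diagonal of the projection onto $V$ sums to at most $2m$. Hence there is a probability vector $p>0$ on $G$ with

$$\hat c_i\le2\Gamma p_i,\qquad u_i^2\le4mp_i\|u\|^2\quad\text{for all }u\in V.\tag{15}$$

Put $\tilde c_i=\hat c_i+\delta\Gamma p_i\le3\Gamma p_i$, and $\tilde c_i=c_i$ for heavy $i$. By (14), $c_0+\tilde c^T\bar y\le(1+O(\delta))\chi(\bar y)$.

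We apply Lemma 5.2 to the weaker cut $2b^Tx-c_0-\tilde c^Ty$. For this cut,

$$H_i=z_i^2-2z_i\zeta_i-(t_i+b_i)^2+\min\{(t_i+b_i)^2,\tilde c_i\}.$$

*Sampling.* Apply Lemma 5.1 in each group, with $\beta=\delta^3/(1152m^2)$ and the simple family $\min\{(t_i+b_i)^2,\tilde c_i\}/(3\Gamma p_i)$. Let $v_i$ list all pairwise products of entries of $(a_i,w_i,b_i)$. Then the weighted sum of the polynomial part of $H_i$ is preserved exactly, so

$$\mathrm{err}_l:=\Big|\sum_{i\in G_l}(\omega_i-1)H_i(\xi)\Big|\le3\beta\Gamma_l.$$

By (14), the sum $K$ of $3\beta\Gamma_l$ over the scales that are not rare is $O(\delta)\chi(\bar y)$.

*Rare scales.* Fix $(x,y)\in Z$, and take $\xi$, $e$, $v$ from Lemma 5.2. If $(t_i+b_i)^2\le\tilde c_i$ throughout $G$, then $H_i=z_i^2-2z_i\zeta_i$ on $G$ and $\mathrm{err}_l=0$.

Otherwise, since $b_i^2\le\hat c_i$, some $i\in G$ satisfies

$$t_i^2\ge\big(\sqrt{\tilde c_i}-\sqrt{\hat c_i}\big)^2\ge\delta^2\Gamma p_i/12.$$

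By (15), $\|t_G\|^2\ge\delta^2\Gamma/(48m)$. So either $\|\zeta_G\|^2$ or $\|z_G\|^2$ is at least $\nu:=\delta^2\Gamma/(192m)$.

In the first case $\nu\le\|\eta\|^2\sum_G\|w_i\|^2$. In the second case, note that $e_i=-z_i$ whenever $y_i=0$. Using (15) and $\sum_G\omega_iz_i^2=\|z_G\|^2$, we get

$$\sum_G\omega_i(e_i^2+\tilde c_iy_i)\ge\sum_G\omega_i\min\{z_i^2,\delta\Gamma p_i\}\ge\min\Big\{\|z_G\|^2,\frac{\delta\Gamma}{4m}\Big\}\ge\nu.$$

In both cases $\mathrm{err}_l\le3\beta\Gamma=\delta\nu/(2m)$. Summing, and using (8) and (11),

$$\sum_{l\text{ rare}}\mathrm{err}_l\le\frac\delta2\Big(\|\eta\|^2+x^TM_\omega x+\sum_i\omega_i\tilde c_iy_i\Big)\le\delta\|v-\eta\|^2+2\delta\,x^TM_\omega x+\delta\sum_i\omega_i\tilde c_iy_i.$$

*Conclusion.* By (10), the function

$$2\sum_i\omega_ib_ix_i-c_0-K-(1+\delta)\sum_i\omega_i\tilde c_iy_i$$

is a cut for $(1+2\delta)M_\omega$. Its linear part in $x$ has mean $2b^Tx$, and its expected charge at $\bar y$ is at most $(1+O(\delta))\chi(\bar y)$. Hence (2) gives

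$$\alpha(\bar x,\bar y)\le(1+O(\delta))\,\mathbb E\,f_{M_\omega}(\bar x,\bar y).$$

The support of $\omega$ has $s=O(m^7/\delta^6)$ indices on each scale, the heavy ones included. Lemma 5.4 therefore applies to $M_\omega$ after rescaling, for $k\ge Cm^{18}/\delta^{14}$. Together with (9), it gives $\alpha(\bar x,\bar y)\le(1+O(\delta))g_k^M(\bar x,\bar y)$. Take the supremum over $\alpha$. □

## 6 Lower bounds

The next two results assume only that $1\in\mathcal P_i$ for all $i$. This covers free, nonnegative and binary variables.

**Lemma 6.1** *Let $Q[S,S]$ be diagonal. Let $F\succeq0$ satisfy $F[T,T]\succeq\mathrm{diag}(\mathbf 1_S)[T,T]$ whenever $|T|\le k$. Then $R_k(Q)\ge\mathrm{tr}\,Q[S,S]/\langle Q,F\rangle$.*

**Proof:** Put $\sigma=\mathrm{tr}\,Q[S,S]$, and consider the point $x=y=t\mathbf 1_S$ with $0<t\le1/n$. The function

$$2\,\mathbf 1_S^TQx-\sum_{i\in S}Q_{ii}y_i-\sigma\sum_{i\notin S}y_i$$

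is a cut. If $y$ vanishes outside $S$, this is checked coordinate by coordinate. Otherwise it follows from $x^TQx-2\,\mathbf 1_S^TQx\ge-\sigma$. Hence $f_Q\ge t\sigma$ at our point.

Switching on one coordinate at a time shows that every $k$-block $M_j$ satisfies $f_{M_j}\le t\,\mathrm{tr}\,M_j[S,S]\le t\langle M_j,F\rangle$. So $g_k^Q\le t\langle Q,F\rangle+t^2\sigma$. Let $t\to0$. □

**Theorem 6.1** *Fix any numbers $0\le\lambda_1\le\dots\le\lambda_n$ with $\lambda_n>0$.*

- (a) *For $k<n$, some $Q$ with this spectrum has $R_k(Q)\ge\lambda_n/(4k^3\lambda_k)$.*
- (b) *For $Ck\le m\le n/2$, some $Q$ with this spectrum has $R_k(Q)\ge\kappa_m/8$.*

**Proof:** In both parts $Q$ is the direct sum of a leading block and a diagonal matrix holding the unused eigenvalues. The matrix $F$ vanishes outside the leading block.

(a) The block has order $k+1$ and eigenvalues $\lambda_1,\dots,\lambda_k,\lambda_n$, and $\mathbf 1$ is an eigenvector for $\lambda_n$. Take $S=\{1\}$ and $F=(k+1)I-\mathbf 1\mathbf 1^T$. Every proper principal submatrix of $F$ is $\succeq I$. Moreover $Q_{11}\ge\lambda_n/(k+1)$ and $\langle Q,F\rangle\le(k+1)k\lambda_k$. Apply Lemma 6.1.

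(b) There is an orthogonal $m\times m$ matrix $O$ all of whose $k\times k$ submatrices have norm at most $1/2$. Indeed, for a uniformly random $O$ and fixed unit vectors $u,u'$, we have $\Pr(|u^TOu'|>1/4)\le2e^{-m/32}$. A union bound over supports and $1/4$-nets bounds the failure probability by $2(9em/k)^{2k}e^{-m/32}$, which is less than $1$ for $m\ge Ck$.

Let the leading block have order $2m$. Its eigenvectors for the $m$ largest and the $m$ smallest eigenvalues are, respectively, the columns of

$$U=\frac1{\sqrt2}\begin{bmatrix}I\\O\end{bmatrix},\qquad V=\frac1{\sqrt2}\begin{bmatrix}I\\-O\end{bmatrix}.$$

For $S=\{1,\dots,m\}$, the matrix $Q[S,S]$ is diagonal with trace at least $m\Lambda_m/2$. The principal submatrices of $F=4VV^T$ of order at most $k$ are $\succeq I$, and $\langle Q,F\rangle=4(\lambda_1+\dots+\lambda_m)$. Apply Lemma 6.1. □

Bounds on the variables change the picture for singular matrices.

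**Proposition 6.1** *For every $n\ge4$ there are compact intervals and a matrix $Q$ with eigenvalues $0,0,1,\dots,1$ such that $R_{n-1}(Q)=\infty$. Moreover, $R_{n-1}(Q+\mu I)\to\infty$ as $\mu\downarrow0$.*

**Proof:** Let $Q$ be the orthogonal projection whose kernel is

$$\mathcal K=\{x\ :\ x_i=t-i\,x_n\text{ for all }i<n,\text{ for some }t\in\mathbb R\}.$$

Take $\mathcal P_n=\{1\}$, and $\mathcal P_i=[-u,u]$ for $i<n$, with $u$ large. Choose $1/(n-1)<\sigma<1/(n-2)$. Let $\bar x_n=\bar y_n=1$, and $(\bar x_i,\bar y_i)=(-i,1-\sigma)$ for $i<n$.

Since $Z$ is compact, $f_Q(\bar x,\bar y)=0$ would require a distribution on $Z$ with this mean and with $X\in\mathcal K$. Then $X_n=1$, and $Y_i=0$ forces $t=i$. These would be $n-1$ disjoint events of probability $\sigma$, which is impossible. So $f_Q(\bar x,\bar y)>0$.

Every matrix in a decomposition of $Q$ vanishes on $\mathcal K$, and $\bar x\in\mathcal K$. We show that each $(n-1)$-block has envelope zero at $(\bar x,\bar y)$. It suffices to give a distribution for the coordinates of the block.

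- Suppose the block omits some $i_0<n$. For each $i<n$ other than $i_0$, take $t=i$ and switch off coordinate $i$, with probability $\sigma$. With the remaining positive probability, take the value of $t$ that makes $\mathbb E\,t=0$.
- Suppose the block omits $n$. Take $X=\bar x/(1-\sigma)$ with probability $1-\sigma$, and switch everything off otherwise.

Thus $g_{n-1}^Q(\bar x,\bar y)=0$.

For the last statement, merge blocks with the same support. The decompositions of $Q+\mu I$, $0\le\mu\le1$, then form a compact set, and $f_M(\bar x,\bar y)$ is continuous in $M$. Hence $g_{n-1}^{Q+\mu I}(\bar x,\bar y)\to0$, while $f_{Q+\mu I}\ge f_Q$. □

## 7 Consequences and conclusions

The first consequence concerns the matrices characterized in [12].

**Corollary 7.1** *Let the variables be free, and let $Q$ be a sum of 2-blocks, scaled to have unit diagonal. Then $R_2(Q)\le592/\lambda_2$.*

**Proof:** By [12, Theorem 5.1], the spectral radius of $|I-Q|$ is at most $1$, so $\lambda_n\le2$. Apply Theorem 4.1. □

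For the Laplacian of a connected graph, no diagonal can be extracted and $R_1=\infty$. The $2\times2$ PR is nevertheless within $O(1/\lambda_2)$ of the envelope, where $\lambda_2$ is the normalized algebraic connectivity. In particular, it is a constant-factor relaxation on expanders of any size.

**Corollary 7.2** *Suppose $\bar Q=DQD$ satisfies $\|\bar Q-I\|_F\le B$ for some diagonal $D\succ0$. For free variables, $R_k(Q)\le1+\varepsilon$ for a block size $k$ polynomial in $B$ and $1/\varepsilon$. For arbitrary intervals and $Q\succ0$, the same holds with $k$ polynomial in $B$, $1/\varepsilon$ and $1/\lambda_1(\bar Q)$.*

**Proof:** The matrix $\bar Q$ has $\Lambda_m\le1+B/\sqrt m$ and $\lambda_{m+1}\ge1-B/\sqrt m$. Take $m$ of order $(1+B)^2/\varepsilon^2$ in Theorem 5.2 or Theorem 5.1. If $n<2m$, use a single block. □

This covers dense matrices with $|Q_{ij}|\le(B/n)\sqrt{Q_{ii}Q_{jj}}$ for $i\ne j$. It also covers PSD matrices obtained by subtracting a PSD matrix of rank $r$ from a positive diagonal matrix, with $B=\sqrt r$. For fixed values of the parameters in Corollary 7.2, the $k\times k$ PR is thus a polynomial-size approximation scheme for the convex envelope.

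The results suggest a test for when larger blocks are worth their cost: compare $\lambda_k$ with $\lambda_1$ after scaling. This is a worst-case test over matrices with a given spectrum, and sparsity can make a particular matrix much easier. The ratio $R_k$ also does not measure the part of the gap caused by the constraints $\mathcal X$.

Two questions remain open. The exponents in Section 5 are large, and we do not know whether $k=O(m)$ suffices for a ratio $O(\kappa_m)$ with free variables. We also do not know whether Theorems 4.1 and 5.2 extend to $\mathcal P_i=\mathbb R_+$.

## A Proofs of two lemmas

**Proof of Lemma 4.1.** The diagonal of $|L|$ has norm at most $\|L\|$. For positive unit vectors $u,u'$ we bound $\sum_{i<j}|L_{ij}|u_iu_j'$.

Put $\mu_i=u_i^2+u_i'^2$, and split $[0,2]$ into consecutive intervals $J_i$ of length $\mu_i$. Define $K(s,t)=L_{ij}/\sqrt{\mu_i\mu_j}$ on $J_i\times J_j$, and $K=0$ outside $[0,2]^2$. The integral operator with kernel $K$ has norm $\|L\|$, and

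$$\sum_{i<j}|L_{ij}|u_iu_j'\le\sum_{i<j}|L_{ij}|\sqrt{\mu_i\mu_j}\le\iint_{s<t}|K|.$$

Fix $\tau\in J_p$. The restriction of $K$ to $s<\tau<t$ involves only rows $i\le p$ and columns $j\ge p$. It therefore has rank at most $r+1$, and nuclear norm at most $(r+1)\|L\|$.

For $h>0$ consider the square

$$S(\tau,h)=[\tau-2h,\tau-h)\times(\tau+h,\tau+2h].$$

The squares $S(\tau,2^jh)$, $j\in\mathbb Z$, have disjoint row sets and disjoint column sets. So the nuclear norms of the corresponding restrictions sum to at most $(r+1)\|L\|$. The Hilbert–Schmidt norm is at most the nuclear norm, and the Cauchy–Schwarz inequality gives

$$\sum_{j\in\mathbb Z}\frac1{2^jh}\iint_{S(\tau,2^jh)}|K|\le(r+1)\|L\|.$$

Integrate over $\tau\in[0,2]$, and over $h\in[1,2)$ with respect to $dh/h$. A point $(s,t)$ with $t-s=a>0$ lies in $S(\tau,h)$ for a set of $\tau$ of measure $(h-|a-3h|)_+$. Its total weight is therefore

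$$\int_{a/4}^{a/2}\frac{h-|a-3h|}{h^2}\,dh=\ln\frac{1024}{729}>\frac13.$$

Hence $\iint_{s<t}|K|\le6\ln2\,(r+1)\|L\|\le5(r+1)\|L\|$. Adding the diagonal completes the proof. □

**Proof of Lemma 5.1.** We use two standard facts. A simple family has pseudo-dimension $O(m)$ [13]. For a family of $[-1,1]$-valued functions of pseudo-dimension $D$, the expected supremum of the difference between the mean and the average over $N$ independent samples is $O(\sqrt{D/N})$ [19, Theorems 2.6.7 and 2.14.1].

Let $N=\lceil Cm/\beta^2\rceil$. Let $\mathcal W$ be the compact set of $\omega\ge0$ that have at most $N(d+3)$ nonzeros and satisfy $\sum\omega_ip_i=1$, $\sum\omega_iv_i=\sum v_i$ and (b). Let $S(\omega)$ be the matrix of the quadratic form $e\mapsto\|\sum(\omega_i-1)e_iw_i\|^2$, and put $\sigma=\sum\|w_i\|^2$.

We claim that for every $\psi\in\mathbb R^G$ and $U\succeq0$, some $\omega\in\mathcal W$ satisfies

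$$\psi^T\omega=\psi^T\mathbf 1,\qquad\langle U,S(\omega)\rangle\le\beta^2\sigma\,\mathrm{tr}\,U.\tag{16}$$

Apply Observation 4.1 to the vectors $(v_i,\|w_i\|^2,\psi_i)$, and let $\omega$ be the average of $N$ independent copies of the result. The support bound and all the equations hold automatically.

Each copy $\omega'$ satisfies

$$\mathbb E\Big\|\sum\omega_i'e_iw_i\Big\|^2\le\mathbb E\Big[\Big(\sum\omega_i'\|w_i\|^2\Big)\Big(\sum\omega_i'e_i^2\Big)\Big]=\sigma\|e\|^2.$$

So $\mathbb E\,S(\omega)\preceq(\sigma/N)I$, and the inequality in (16) fails with probability at most $1/3$.

Each copy also defines a probability vector $(\omega_i'p_i)$ with mean $p$. Drawing one index from each of these vectors produces $N$ independent samples from $p$. By Jensen's inequality and the two facts above, the expected supremum in (b) is $O(\sqrt{m/N})\le\beta/3$. So (b) also fails with probability at most $1/3$, and the claim follows.

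By (16), no hyperplane strictly separates $(\mathbf 1,\beta^2\sigma I)$ from the closed convex set

$$\mathrm{conv}\{(\omega,S(\omega)):\omega\in\mathcal W\}+\{(0,P):P\succeq0\}.$$

The point therefore belongs to this set, and the corresponding convex combination is the required distribution. □
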